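# A Basket Twice as Large: Minimax Regret of Sparse Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle bounds of Seregina (2021) require the unconstrained Markowitz weights to be sparse. We determine how far such guarantees extend without that assumption. An investor observes $T$ independent Gaussian returns on $p$ assets, may hold $k$ of them, and is compared in squared Sharpe Ratio with the best portfolio of $s\le k$ assets. Suppose that portfolios of $2s$ assets have Sharpe Ratio at most one, that $p/s$ exceeds an absolute constant, and that $\psi=s\log(p/s)/T\le1$.

1. With unrestricted covariance, the minimax regret is of order $\psi+\sqrt{(2s-k)_+\log(p/s)/T}$. For $k<2s$ this requires $p/s$ to exceed a fixed power of $es/(2s-k)$. Without that proviso, the regret is still at least of order $\sqrt{\log(p/s)/T}$ for every $k<2s$.
2. With a fixed number of factors, bounded variances and well-conditioned idiosyncratic covariance, the order is $\min\{\sqrt\psi,\ \psi s/(k-s)\}$ for $s\le k\le 2s$.
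3. With $K$ factors of arbitrary strength and well-conditioned idiosyncratic covariance, the regret in fixed dimensions decays like $1/T$ if and only if $k\ge s+\min\{s,\lfloor K/2\rfloor+1\}$.

*Keywords*: High-dimensionality, Cardinality Constraint, Minimax Regret, Approximate Factor Model, Aggregation

*JEL Classifications*: C13, C55, C58, G11

## 1 Introduction

An investor who can monitor only a few stocks has to choose them from data, and would like to do nearly as well as if the distribution of returns were known. Seregina (2021) motivates sparse portfolios by a mean-variance problem with a cardinality constraint, and gives oracle bounds for de-biased and post-Lasso weights (Theorems 5 and 6 there). These bounds depend on the number of nonzero weights in the *unconstrained* Markowitz portfolio. They are uninformative when that portfolio is dense and the constraint binds. We ask what can be guaranteed in this case, and how many stocks the investor must hold to obtain the guarantee.

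Penalized portfolios were developed by Brodie et al. (2009) and Ao et al. (2019), among others. When the Markowitz direction has $s$ nonzero entries, Fan et al. (2019) identify $s\log p/T$ as the minimax rate for its squared error. Uematsu and Tanaka (2026) study when a factor model makes this direction approximately sparse. We call $\psi=s\log(p/s)/T$ the *oracle rate*. We make no sparsity assumption, and instead compare a rule that holds $k$ assets with the best portfolio of $s$ assets.

The closest results come from the theory of aggregation. An estimator confined to a nonconvex benchmark class can suffer a loss of order $T^{-1/2}$ (Lee et al., 1998; Juditsky et al., 2008). Averaging over all supports restores the oracle rate but gives up sparsity (Rigollet and Tsybakov, 2011). Audibert (2007) and Gaïffas and Lecué (2011) show that mixing just two members of the class is enough. This literature explains the endpoints $k=s$ and $k\ge2s$, for which we claim no novelty. It does not say whether the second portfolio has to be bought in full. Larger supports have also been studied as a computational relaxation (Shalev-Shwartz et al., 2010; Foster et al., 2015). The limits found here apply to every rule, whatever its running time.

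Our contribution concerns the range $s<k<2s$, for which we know of no earlier minimax rates. Table 1 summarizes it.

| Covariance | $k=s$ | $s<k<2s$ | $k\ge 2s$ |
|---|---|---|---|
| Unrestricted | $\sqrt\psi$ | $\psi+\sqrt{(2s-k)\log(p/s)/T}$ (†) | $\psi$ |
| Fixed number of factors, bounded variances | $\sqrt\psi$ | $\min\{\sqrt\psi,\ \psi s/(k-s)\}$ | $\psi$ |

**Table 1.** *Order of the minimax regret under the assumptions of Section 4.1. Entry (†) requires $p/s\ge(es/(2s-k))^{C_0}$ for an absolute constant $C_0$.*

With unrestricted covariance and $p/s$ large, a basket of $1.99s$ stocks has the same order of regret as a basket of $s$. Under the growth condition $s\log p=o(\sqrt T)$ used by Seregina (2021), the oracle rate is attainable with $2s$ stocks and not with $2s-1$. The benchmark must therefore leave the basket at most half full. With a fixed number of factors and bounded variances, as in that paper, any fixed percentage of spare capacity suffices and no vanishing percentage does. A third result connects the two cases: each pair of factors of unrestricted strength costs one spare asset, until the basket has doubled.

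Section 2 defines the regret and the selection rule. Section 3 builds the markets behind the main lower bound. Section 4 states the theorems, and Section 5 lists what remains open. Proofs are in the Appendix.

### Notation

We write $[p]=\{1,\dots,p\}$ and $\|\mathbf w\|_{\boldsymbol\Sigma}^2=\mathbf w'\boldsymbol\Sigma\mathbf w$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. A positive number divided by zero is infinite. Throughout,
$$\ell=\log(p/s),\qquad \psi=s\ell/T,\qquad j=k-s,\qquad d=2s-k .$$

## 2 Sparse Portfolios with Spare Capacity

### 2.1 Regret

Let the excess returns $\mathbf r_1,\dots,\mathbf r_T$ be independent $\mathcal N(\mathbf m,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\Sigma$ positive definite. The utility and the squared Sharpe Ratio of a portfolio are
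$$U(\mathbf w)=2\mathbf m'\mathbf w-\|\mathbf w\|_{\boldsymbol\Sigma}^2,\qquad \theta(\mathbf w)=\frac{(\mathbf m'\mathbf w)_+^2}{\|\mathbf w\|_{\boldsymbol\Sigma}^2}=\max_{a\ge0}U(a\mathbf w),$$
with $\theta(\mathbf 0)=0$. For $S\subset[p]$, both have the same maximum over portfolios supported in $S$, namely $\theta_S=\mathbf m_S'\boldsymbol\Sigma_{SS}^{-1}\mathbf m_S$.

Put $\theta_s^*=\max_{|S|=s}\theta_S$. Let $\mathbf w^*$ be an $s$-sparse portfolio with $U(\mathbf w^*)=\theta_s^*$, supported in a set $S^*$ of size $s$. Up to scale, it is the best risk-constrained Markowitz portfolio of $s$ assets. For a class $\mathcal P$ of pairs $(\mathbf m,\boldsymbol\Sigma)$, the minimax regret is
$$\mathfrak R_k(\mathcal P)=\inf_{\widehat{\mathbf w}}\ \sup_{\mathcal P}\ \big\{\theta_s^*-\mathbb E\,\theta(\widehat{\mathbf w})\big\}. \tag{2.1}$$
The infimum runs over all rules, possibly randomized, whose output is $k$-sparse.

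### 2.2 Sparse Portfolio Using Anchors

Two very different portfolios with nearly equal utility are hard to rank. An investor who can hold both need not rank them, because
$$U\Big(\frac{\mathbf w_1+\mathbf w_2}2\Big)=\frac{U(\mathbf w_1)+U(\mathbf w_2)}2+\frac14\|\mathbf w_1-\mathbf w_2\|_{\boldsymbol\Sigma}^2 . \tag{2.2}$$
This is the idea of Audibert's (2007) star estimator. With $2s-d$ assets, two baskets can be mixed whenever they share $d$ stocks. Only baskets with smaller overlaps then have to be ranked, which suggests the following rule.

> **Algorithm 1** (inputs: $s\le k\le2s$, an overlap $h\in\{0,\dots,s\}$, a penalty $\gamma\ge0$)
>
> 1. From the first half of the sample, compute the sample mean $\widehat{\mathbf m}$, the sample covariance $\widehat{\boldsymbol\Sigma}$ and the corresponding utility $\widehat U$. For each set $S$ of size $s$, let $\widetilde{\mathbf w}_S$ maximize $\widehat U$ on $S$.
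> 2. Scan these sets in decreasing order of $\widehat U(\widetilde{\mathbf w}_S)$. Keep a set as an *anchor* if it shares fewer than $h$ assets with every earlier anchor.
> 3. For each anchor $S$, let $\widehat{\mathbf w}_S$ maximize $\widehat U(\mathbf w)-\gamma\|\mathbf w-\widetilde{\mathbf w}_S\|^2_{\widehat{\boldsymbol\Sigma}}$ over $k$-sparse $\mathbf w$.
> 4. Return the $\widehat{\mathbf w}_S$ with the highest sample utility on the second half.

The number of anchors is at most $A_h$, the largest number of $s$-subsets of $[p]$ any two of which share fewer than $h$ elements. In particular $A_0=1$. The algorithm uses exhaustive search; its purpose is to show that our lower bounds are attained.

## 3 Rigid Markets

For a lower bound we need many equally good baskets that cannot be mixed, even in part.

**Definition 1.** A *rigid design of richness* $D\ge\log2$ consists of a subspace $\mathcal V\subset\mathbb R^p$, linear maps $\tau:\mathbb R^p\to\mathbb R$ and $\mathbf z:\mathbb R^p\to\mathbb R^n$, and a nonempty finite set $\Omega$ of unit vectors in $\mathbb R^n$, with the following properties.

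- **(R.1)** Every $\boldsymbol\omega\in\Omega$ equals $\mathbf z(\mathbf w)$ for some $s$-sparse $\mathbf w\in\mathcal V$ with $\tau(\mathbf w)=1$.
- **(R.2)** On the $k$-sparse $\mathbf w\in\mathcal V$ with $\tau(\mathbf w)=1$, the map $\mathbf z$ takes countably many values, all of Euclidean norm at least one.
- **(R.3)** For every unit vector $\mathbf u$, at most $e^{-D}|\Omega|$ elements of $\Omega$ satisfy $\boldsymbol\omega'\mathbf u>3/4$.

A design defines one market for each $\boldsymbol\omega\in\Omega$ through
$$\mathbf m'\mathbf w=\frac{\tau(\mathbf w)+\epsilon\,\boldsymbol\omega'\mathbf z(\mathbf w)}2,\qquad 
\|\mathbf w\|^2_{\boldsymbol\Sigma}=\tau(\mathbf w)^2+\|\mathbf z(\mathbf w)\|_2^2+\nu\|\mathbf w\|_2^2+\Lambda\operatorname{dist}(\mathbf w,\mathcal V)^2, \tag{3.1}$$
with $\epsilon,\nu$ small and $\Lambda$ large. The last term represents strong factors that carry no premium, and $\mathcal V$ is the space of portfolios hedged against them.

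**Proposition 1.** *Let $s\le k<2s$.*

*(a) If $p\ge2s$, there is a rigid design of richness $\log\lfloor p/s\rfloor$.*

*(b) If $p/s\ge(es/d)^{C_0}$ for a large enough absolute constant $C_0$, there is a rigid design of richness at least $cd\ell$.*

Part (a) uses disjoint baskets. Part (b) is harder, because it needs $(p/s)^{cd}$ baskets, a number that can far exceed $p$. They then satisfy many linear relations, and no cancellation among them may produce a better $k$-sparse portfolio.

We divide the assets into $s$ groups. Each asset represents a guess about a few bits of a codeword. Hedging forces all groups to carry the same total weight and to agree on the average value of each bit. A portfolio with $2s-d$ assets has $d$ groups with a single holding, and these fix almost all the bits at $\pm1$. Parity checks, imposed over the reals, then force every remaining average to be an odd integer, so that no bit can be diversified.

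The ingredients are borrowed from other fields. One variable per local assignment is a device from hardness of approximation (Arora et al., 1997). The checks form a low-density code (Gallager, 1962). Grouping the bits follows the distance amplification of Alon et al. (1992), and the two layers resemble a Raptor code (Shokrollahi, 2006).

## 4 Minimax Properties

### 4.1 Assumptions

All results assume independent Gaussian returns and, for a large enough absolute constant $C_0$,
$$1\le s\le k,\qquad p\ge C_0s,\qquad \psi\le1. \tag{4.1}$$
Fix $M\ge2$ and consider three conditions on the market.

- **(M.1)** (Bounded Sharpe Ratios) $\theta^*_{2s}\le1$.
- **(M.2)** (Approximate factor model) $\boldsymbol\Sigma=\mathbf B\mathbf B'+\boldsymbol\Sigma_\varepsilon$, where $\mathbf B$ is $p\times K$ and the eigenvalues of $\boldsymbol\Sigma_\varepsilon$ lie in $[1/M,M]$.
- **(M.3)** (Bounded variances) $\max_i\Sigma_{ii}\le M$.

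Let $\mathcal M$ be the class defined by (M.1). Let $\mathcal M_K$ add (M.2), and let $\mathcal M_K^b$ add (M.3) as well. For fixed $K$, the last class corresponds to the covariance model of Seregina (2021). We do not require pervasive factors or a sparse $\boldsymbol\Sigma_\varepsilon^{-1}$.

### 4.2 Minimax Regret with Unrestricted Covariance

**Theorem 1.** *Assume (4.1).*

*(a) If $k\ge2s$, then $\mathfrak R_k(\mathcal M)\asymp\psi$. The same holds for $\mathcal M_K$ and $\mathcal M_K^b$.*

*(b) If $k<2s$, then $\log A_d\le2d\ell$ and*
$$c\Big(\psi+\sqrt{\ell/T}\Big)\le\mathfrak R_k(\mathcal M)\le C\Big(\psi+\sqrt{\log A_d/T}\Big).$$

*(c) If $k<2s$ and $p/s\ge(es/d)^{C_0}$, then*
$$\mathfrak R_k(\mathcal M)\asymp\frac{s\log(p/s)}T+\sqrt{\frac{(2s-k)\log(p/s)}T}.$$

*(d) If $k<2s$ and $p/s\le s/(2d)$, then $\mathfrak R_k(\mathcal M)\asymp\psi+\sqrt{\ell/T}$.*

We make three remarks. First, if $s\log p=o(\sqrt T)$, then $\psi=o(\sqrt{\ell/T})$. Parts (a) and (b) then place the threshold for the oracle rate exactly at $k=2s$.

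Second, the square-root lower bounds are a cost of selection alone. They hold when $\boldsymbol\Sigma$ is known, when the whole market has Sharpe Ratio at most one, and when the investor is given the true optimal weights on the chosen basket. No refitting or de-biasing of the selected weights can remove them.

Third, the condition in (c) holds for every $k<2s$ once $p\ge(es)^{C_0+1}$. For $k\le(2-\eta)s$, it holds once $p/s$ exceeds a constant depending on $\eta$. Part (d) shows that some condition of this form is necessary.

### 4.3 Minimax Regret in Factor Models

**Theorem 2.** *Assume (4.1) and $k\le2s$. Then*
$$c\min\Big\{\sqrt\psi,\ \frac{s\psi}{k-s}\Big\}\le\mathfrak R_k(\mathcal M_K^b)\le CM^2(K+1)\min\Big\{\sqrt\psi,\ \frac{s\psi}{k-s}\Big\}.$$

For fixed $K$ and $M$ and $\psi\to0$, the oracle rate is thus attainable exactly when $(k-s)/s$ stays bounded away from zero. The lower bound uses $\boldsymbol\Sigma_\varepsilon=\mathbf I$ and leaves half of the assets free to carry pervasive factors. Imposing pervasiveness or a sparse idiosyncratic precision matrix therefore does not improve the rate.

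**Theorem 3.** *Assume (4.1), and let $k^*=s+\min\{s,\lfloor K/2\rfloor+1\}$.*

*(a) If $k<k^*$, then $c/\sqrt T\le\mathfrak R_k(\mathcal M_K)\le C\sqrt\psi$.*

*(b) If $k^*\le k<2s$, then*
$$c\psi\le\mathfrak R_k(\mathcal M_K)\le\frac{CM^2s\psi}{k-s-\lfloor K/2\rfloor}.$$

Together with Theorem 1(a), this shows that in fixed dimensions the regret has order $T^{-1/2}$ below $k^*$ and order $T^{-1}$ from $k^*$ on. One might expect hedging to cost one spare asset per factor. It costs only half as much because, of any two baskets, one can already hedge the other in at least half of the factor directions.

## 5 Conclusion

The oracle rate for sparse portfolios survives without sparsity of the Markowitz weights only if the investor holds more assets than the benchmark. Under the growth condition $s\log p=o(\sqrt T)$, a fixed percentage more is necessary and sufficient with a fixed number of factors and bounded variances. With unrestricted covariance the basket must be doubled.

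Three limitations remain. For $s/(2d)<p/s<(es/d)^{C_0}$ the bounds of Theorem 1(b) need not match, and our $C_0$ is very large. The upper bounds are proved only for independent Gaussian returns, although the lower bounds apply to any model that contains them. Finally, we make no claim about rules that run in polynomial time.

## Appendix

### A.1 Proof of Proposition 1

**(a)** Take $n=\lfloor p/s\rfloor$ disjoint blocks of $s$ assets. Let $\mathcal V$ consist of the vectors that are constant on each block and zero elsewhere. Let $\mathbf z(\mathbf w)$ list the block averages, let $\tau$ be their sum, and let $\Omega$ be the standard basis of $\mathbb R^n$.

Property (R.1) is immediate. Since $k<2s$, a $k$-sparse vector in $\mathcal V$ uses at most one block, which gives (R.2). A unit vector has at most one coordinate above $3/4$, which gives (R.3).

**(b)** Put $\rho=10^{-6}$, $L=\lfloor\log_4(p/s)\rfloor$ and $n=\lfloor\rho dL/2\rfloor$. For $C_0$ large we have $L\ge(50/\rho)\log(es/d)$. Hence $n\ge25$ and $n\ge cd\ell$.

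*Step 1: the checks.* We claim that there is a $0/1$ matrix $\mathbf H$ with $n$ columns such that:

- (i) for every nonempty $E\subset[n]$ with $|E|\le\rho n$, some row has exactly one $1$ in the columns $E$;
- (ii) $\mathbf H\mathbf x$ takes at most $e^{n/4}$ values on $\{\pm1\}^n$.

If $\rho n<1$, take $\mathbf H=\mathbf 0$. Otherwise use four blocks of $n_0=\lfloor n/100\rfloor\ge n/101$ rows. Give each column a single $1$ in each block, at independent uniform positions.

If (i) fails for a set of size $a$, then in every block its ones occupy at most $a/2$ rows. For one block this has probability at most
$$\binom{n_0}{\lfloor a/2\rfloor}\Big(\frac a{2n_0}\Big)^a\le\Big(\frac{ea}{2n_0}\Big)^{a/2}.$$
So (i) fails with probability at most
$$\sum_{1\le a\le\rho n}\Big(\frac{en}a\Big)^a\Big(\frac{ea}{2n_0}\Big)^{2a}\le\sum_{a\ge1}\Big(\frac{e^3\,101^2\rho}4\Big)^a<1 .$$

Within a block, $\mathbf H\mathbf x$ is determined by the number of coordinates equal to $+1$ that each row covers. These $n_0$ counts sum to at most $n$. The number of values of $\mathbf H\mathbf x$ is therefore at most
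$$\binom{n+n_0}{n_0}^4\le(102e)^{n/25}\le e^{n/4}.$$
This proves the claim. By (ii), there is a vector $\mathbf b$ for which the code
$$\mathcal C=\{\mathbf x\in\{\pm1\}^n:\mathbf H\mathbf x=\mathbf b\}$$
has at least $2^ne^{-n/4}$ elements.

*Step 2: the groups.* Let each of $N_1,\dots,N_s\subset[n]$ consist of $L$ independent uniform draws. The probability that some $d$ of these sets leave more than $\rho n$ points uncovered is at most
$$\binom sd2^ne^{-\rho dL}\le\exp\{d\log(es/d)+n\log2-\rho dL\}<1 .$$
Fix sets for which this does not happen. Since $n\le sL$, we may enlarge them so that they cover $[n]$ and $|N_i|\le2L$.

*Step 3: the design.* Use one asset for each pair $(i,\mathbf a)$ with $i\in[s]$ and $\mathbf a\in\{\pm1\}^{N_i}$. This takes at most $s4^L\le p$ assets. Define
$$\tau_i(\mathbf w)=\sum_{\mathbf a}w_{i,\mathbf a},\qquad x_{i,v}(\mathbf w)=\sum_{\mathbf a}a_v\,w_{i,\mathbf a}\quad(v\in N_i).$$
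Put $\tau=\tau_1$, and let $x_v=x_{i,v}$ for the first $i$ with $v\in N_i$. Let $\mathcal V$ consist of the $\mathbf w$ that vanish on the unused assets and satisfy
$$\tau_i(\mathbf w)=\tau(\mathbf w),\qquad x_{i,v}(\mathbf w)=x_v(\mathbf w),\qquad \mathbf H\mathbf x(\mathbf w)=\tau(\mathbf w)\,\mathbf b$$
for all $i$ and all $v\in N_i$. Finally, set $\mathbf z=\mathbf x/\sqrt n$ and $\Omega=\mathcal C/\sqrt n$.

For (R.1), given a codeword, put weight one in each group $i$ on the asset labeled by its restriction to $N_i$.

For (R.2), let $\mathbf w\in\mathcal V$ be $k$-sparse with $\tau(\mathbf w)=1$. Every group has a nonzero weight, and there are at most $2s-d$ nonzero weights. Hence at least $d$ groups have exactly one, and that weight equals one. By Step 2, $x_v(\mathbf w)=\pm1$ for all but at most $\rho n$ indices $v$.

Let $E$ be the set of $v$ for which $x_v(\mathbf w)$ is not an odd integer, so that $|E|\le\rho n$. Fix $\mathbf x^0\in\mathcal C$; then $\mathbf H(\mathbf x(\mathbf w)-\mathbf x^0)=\mathbf 0$. If $E$ were nonempty, the row supplied by (i) would express $x_v(\mathbf w)-x_v^0$, for some $v\in E$, as a sum of even integers. This contradicts $v\in E$. So all entries of $\mathbf x(\mathbf w)$ are odd integers, which proves (R.2).

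For (R.3), Hoeffding's inequality shows that at most $2^ne^{-9n/32}$ sign vectors satisfy $\mathbf x'\mathbf u>\frac34\sqrt n$. They make up a fraction at most $e^{-n/32}$ of $\mathcal C$. We may therefore take $D=n/32\ge\log2$. ∎

### A.2 Lemmas for the Lower Bounds

The first lemma is a form of Fano's inequality.

**Lemma 1.** *Let $\omega$ be uniform on a finite set $\Omega$, and let the data have law $P_\omega$. Suppose that $D\ge\log2$ and that $\mathrm{KL}(P_\omega\|P_0)\le D/8$ for some law $P_0$ and all $\omega$. If a possibly randomized statistic $G\subset\Omega$ always has at most $e^{-D}|\Omega|$ elements, then $\Pr(\omega\notin G)\ge1/4$.*

*Proof.* If the data were drawn from $P_0$ independently of $\omega$, the event $\omega\in G$ would have probability at most $e^{-D}$. Suppose its actual probability exceeds $3/4$. Data processing then gives $\mathrm{kl}(3/4\,\|\,e^{-D})\le D/8$, where $\mathrm{kl}$ is the divergence between Bernoulli laws. The left side exceeds $0.13>(\log2)/8$ at $D=\log2$, and its derivative in $D$ is at least $1/2$ from there on. This is a contradiction. ∎

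**Lemma 2.** *If a rigid design of richness $D$ exists, then $\mathfrak R_k(\mathcal M)\ge c\min\{1,\sqrt{D/T}\}$.*

*Proof.* Use the markets (3.1) with $\epsilon=\min\{1/4,\sqrt{D/T}\}$. By Cauchy–Schwarz, every portfolio has $\theta(\mathbf w)\le(1+\epsilon^2)/4$, so (M.1) holds. Let $P_0$ correspond to $\epsilon=0$, with mean $\mathbf m_0$. Then
$$\mathrm{KL}(P_{\boldsymbol\omega}\|P_0)=\frac T2\sup_{\mathbf w\ne\mathbf 0}\frac{((\mathbf m-\mathbf m_0)'\mathbf w)^2}{\|\mathbf w\|_{\boldsymbol\Sigma}^2}\le\frac{T\epsilon^2}8\le\frac D8 .$$
Fix $\zeta>0$. By (R.1), we can choose $\nu>0$ so small that $\theta_s^*\ge(1+\epsilon)^2/8-\zeta$ for all $\boldsymbol\omega$ and $\Lambda$.

Now fix $S$ with $|S|\le k$ and let $\Lambda\to\infty$. The maximizer of $U$ on $S$ satisfies
$$\nu\|\mathbf w\|_2^2+\Lambda\operatorname{dist}(\mathbf w,\mathcal V)^2\le2\mathbf m'\mathbf w .$$
It therefore stays bounded and approaches $\mathcal V$. It follows that
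$$\limsup_{\Lambda\to\infty}\theta_S\le\sup_{(\tau,\mathbf z)\in Y_S}\frac{(\tau+\epsilon\,\boldsymbol\omega'\mathbf z)^2}{4(\tau^2+\|\mathbf z\|_2^2)}, \tag{A.1}$$
where $0/0=0$ and $Y_S$ is the image under $(\tau,\mathbf z)$ of the vectors in $\mathcal V$ supported in $S$. There are two cases.

- If $\tau$ vanishes on $Y_S$, the supremum is at most $\epsilon^2/4\le1/8$. Set $\mathbf u_S=\mathbf 0$.
- Otherwise, the slice $Y_S\cap\{\tau=1\}$ is an affine space, and it is countable by (R.2). It is therefore a single point $(1,R\mathbf u_S)$, with $R\ge1$ and $\mathbf u_S$ a unit vector, and $Y_S$ is the line through it.

In the second case, write $y=\boldsymbol\omega'\mathbf u_S$. Then
$$\frac{|1+\epsilon Ry|}{\sqrt{1+R^2}}\le\frac{1+\epsilon y_+}{\sqrt2}.$$
For $y\ge0$ this holds because the left side decreases in $R\ge1$. For $y<0$ it holds because the numerator is at most $\max\{1,\epsilon R\}$.

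There are finitely many pairs $(S,\boldsymbol\omega)$. So for $\Lambda$ large, (A.1) gives in both cases
$$\theta_S\le\big(1+\epsilon(\boldsymbol\omega'\mathbf u_S)_+\big)^2/8+\zeta .$$
Let $\widehat S$ be the support chosen by any rule, and draw $\boldsymbol\omega$ uniformly. By (R.3) and Lemma 1, $\boldsymbol\omega'\mathbf u_{\widehat S}\le3/4$ with probability at least $1/4$. Hence
$$\mathbb E\big(\theta_s^*-\theta_{\widehat S}\big)\ge\frac{(1+\epsilon)^2-(1+3\epsilon/4)^2}{32}-2\zeta\ge\frac\epsilon{64}-2\zeta .$$
Take $\zeta=\epsilon/256$ and use $\theta(\widehat{\mathbf w})\le\theta_{\widehat S}$. ∎

**Lemma 3.** *Under (4.1), $\mathfrak R_k(\mathcal M_K^b)\ge c\psi$. If $k\le2s$, then also $\mathfrak R_k(\mathcal M_K^b)\ge c\min\{\sqrt\psi,s\psi/j\}$.*

*Proof.* Take $s$ groups of $q=\lfloor p/(2s)\rfloor$ independent assets with unit variance. In each group, one uniformly chosen *special* asset has mean $a+\lambda$ and the others have mean $a$. Here
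$$\lambda^2=\frac{\ell}{128T},\qquad 0\le a\le\frac1{2\sqrt s}.$$
The remaining assets have mean zero, are independent of the grouped assets, and have any fixed covariance allowed by (M.2) and (M.3). Since $2s(a+\lambda)^2\le1$, (M.1) holds. The divergence from the model with $\lambda=0$ is $Ts\lambda^2/2=s\ell/256$.

For a fixed set $J$ of at most $16s$ assets, let $N(J)$ count its special assets. This is a sum of independent Bernoulli variables with mean at most $16s/q$. For $C_0$ large, Chernoff's bound gives
$$\Pr\{N(J)\ge s/16\}\le(256e/q)^{s/16}\le e^{-s\ell/32}\le1/2 .$$
Apply Lemma 1 with $D=s\ell/32$. Any data-dependent $J$ with at most $16s$ elements then has $N(J)<s/16$ with probability at least $1/4$.

For the first claim take $a=0$, so that $\theta(\widehat{\mathbf w})\le s\lambda^2=\theta_s^*$ always. Rescale $\widehat{\mathbf w}$, if it is nonzero, to have unit variance. Let $J$ contain the grouped assets with $|\widehat w_i|>1/(4\sqrt s)$; there are at most $16s$ of them. If $N(J)<s/16$, the special weights sum to at most $\sqrt s/4+\sqrt{s/16}=\sqrt s/2$, so $\theta(\widehat{\mathbf w})\le s\lambda^2/4$. The average regret is thus at least $3s\lambda^2/16\ge c\psi$.

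For the second claim let $J$ be the support of $\widehat{\mathbf w}$. Then
$$\theta(\widehat{\mathbf w})\le ka^2+N(J)(2a\lambda+\lambda^2),\qquad\theta_s^*=sa^2+s(2a\lambda+\lambda^2).$$
Since $\mathbb E\{s-N(J)\}\ge s/5$, the average regret is at least $\frac25sa\lambda-ja^2$. The choice $a=\min\{1/(2\sqrt s),\ s\lambda/(5j)\}$ makes this at least $sa\lambda/5$, as required. ∎

### A.3 Lemmas for the Upper Bounds

In this subsection $s\le k\le2s$ and $\|\cdot\|=\|\cdot\|_{\boldsymbol\Sigma}$.

We use a standard Gaussian bound (see Vershynin, 2018, Theorems 3.1.1 and 4.6.1). Take $n$ independent $\mathcal N(\mathbf 0,\mathbf I_q)$ vectors and any $x\ge0$. With probability at least $1-Ce^{-x}$, the norm of their sample mean and the operator-norm error of their sample covariance are both at most
$$C\big\{\sqrt{(q+x)/n}+(q+x)/n\big\}. \tag{A.2}$$
Define
$$\Delta=\max_{|J|=4s}\max\Big\{\big\|\boldsymbol\Sigma_{JJ}^{-1/2}(\widehat{\mathbf m}-\mathbf m)_J\big\|_2,\ \big\|\boldsymbol\Sigma_{JJ}^{-1/2}\widehat{\boldsymbol\Sigma}_{JJ}\boldsymbol\Sigma_{JJ}^{-1/2}-\mathbf I\big\|_{\rm op}\Big\}.$$
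There are at most $e^{4s\ell}$ sets $J$. A union bound and integration of (A.2) give $\mathbb E\Delta^2\le C\psi$. Under (M.1), the loss $\theta_s^*-\theta(\widehat{\mathbf w})$ never exceeds one. The event $\Delta>1/2$ therefore contributes at most $C\psi$ to the regret, and we may work on its complement.

The next lemma follows the offset argument of Liang et al. (2015).

**Lemma 4.** *Suppose that (M.1) holds and $\Delta\le1/2$. Then every candidate $\widehat{\mathbf w}_S$ in Algorithm 1 has norm at most $6$. Let $S$ be an anchor whose portfolio $\widetilde{\mathbf w}=\widetilde{\mathbf w}_S$ satisfies $\widehat U(\widetilde{\mathbf w})\ge\widehat U(\mathbf w^*)$. If some $k$-sparse $\mathbf v$ satisfies*
$$U(\mathbf v)\ge U(\widetilde{\mathbf w})+2\gamma\big(\|\mathbf w^*-\widetilde{\mathbf w}\|^2+\|\mathbf v-\widetilde{\mathbf w}\|^2\big), \tag{A.3}$$
*then $\theta_s^*-U(\widehat{\mathbf w}_S)\le C\min\{\Delta,\Delta^2/\gamma\}$.*

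*Proof.* Every $2s$-sparse $\mathbf w$ has
$$U(\mathbf w)\le2\|\mathbf w\|-\|\mathbf w\|^2,\qquad \widehat U(\mathbf w)\le3\|\mathbf w\|-\|\mathbf w\|^2/2 .$$
For any anchor, $\widehat U(\widehat{\mathbf w}_S)\ge\widehat U(\widetilde{\mathbf w}_S)\ge0$, so both vectors have norm at most $6$. Also $\|\mathbf w^*\|\le1$, and $U(\mathbf v)\ge U(\widetilde{\mathbf w})\ge-48$ gives $\|\mathbf v\|\le8$.

For $\mathbf w\in\{\mathbf w^*,\mathbf v,\widehat{\mathbf w}_S\}$ it follows that
$$\big|(\widehat U-U)(\mathbf w)-(\widehat U-U)(\widetilde{\mathbf w})\big|\le\Delta\big(2+\|\mathbf w+\widetilde{\mathbf w}\|\big)\|\mathbf w-\widetilde{\mathbf w}\|\le16\Delta\|\mathbf w-\widetilde{\mathbf w}\|. \tag{A.4}$$
Let $a_1,a_2,a_3\le14$ be the distances of $\mathbf w^*,\mathbf v,\widehat{\mathbf w}_S$ from $\widetilde{\mathbf w}$. By (A.4), $U(\mathbf w^*)-U(\widetilde{\mathbf w})\le16\Delta a_1$. By Step 3 of the algorithm,
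$$\widehat U(\widehat{\mathbf w}_S)\ge\widehat U(\mathbf v)+\tfrac12\gamma a_3^2-\tfrac32\gamma a_2^2 .$$
Combining these bounds with (A.3) and (A.4) gives
$$U(\mathbf w^*)-U(\widehat{\mathbf w}_S)\le\sum_{i=1}^3\big(16\Delta a_i-\tfrac12\gamma a_i^2\big)\le C\min\{\Delta,\Delta^2/\gamma\}.\qquad∎$$

In a factor model we obtain (A.3) by buying a random part of the second basket. The sampling step is balanced sampling in the sense of Deville and Tillé (2004); see also Wang and Li (2026).

**Lemma 5.** *Let $K_0=\lfloor K/2\rfloor$. Suppose that either*

- *(i) the market is in $\mathcal M_K$ and $j_0=j-K_0\ge1$, or*
- *(ii) the market is in $\mathcal M_K^b$, $j\ge1$ and $j_0=1$.*

*Then for every $s$-sparse $\widetilde{\mathbf w}$, some $k$-sparse $\mathbf v$ satisfies (A.3) with $\gamma=j_0/(32M^2s)$.*

*Proof.* Call the two portfolios $\widetilde{\mathbf w}$ and $\mathbf w^*$ by the names $\mathbf w_1,\mathbf w_2$, in an order to be chosen. Let $S_1,S_2$ be sets of size $s$ containing their supports. Put
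$$\mathbf u=\mathbf w_2-\mathbf w_1,\qquad J=S_2\setminus S_1,\qquad \Gamma=2M^2s/j_0 .$$
Note that $\|\mathbf u\|_2^2\le M\|\mathbf u\|^2$. We first construct a random vector $\boldsymbol\xi$ such that $\mathbf u+\boldsymbol\xi$ has at most $j$ nonzero entries outside $S_1$, and
$$\mathbb E\boldsymbol\xi=\mathbf 0,\qquad\mathbb E\|\mathbf u+\boldsymbol\xi\|^2\le\Gamma\|\mathbf u\|^2. \tag{A.5}$$
If $J$ is empty, take $\boldsymbol\xi=\mathbf 0$.

*Case (ii).* Use either order. Draw $i$ uniformly from $J$, and let $\boldsymbol\xi$ be $|J|u_i\mathbf e_i$ minus its mean. By (M.3), $\mathbb E\|\boldsymbol\xi\|^2\le sM\|\mathbf u\|_2^2$, which gives (A.5).

*Case (i).* Let $\mathbf B_1,\mathbf B_2$ contain the rows of $\mathbf B$ in $S_1,S_2$. Reversing the order changes the sign of the $K\times K$ matrix $\mathbf B_2'\mathbf B_2-\mathbf B_1'\mathbf B_1$. We can therefore choose the order so that it has at most $K_0$ positive eigenvalues. Then there is a $K_0\times K$ matrix $\mathbf W$ with
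$$\|\mathbf B_2\mathbf f\|_2^2\le\|\mathbf B_1\mathbf f\|_2^2+\|\mathbf W\mathbf f\|_2^2\quad\text{for all }\mathbf f .$$
The map $(\mathbf B_1\mathbf f,\mathbf W\mathbf f)\mapsto\mathbf B_2\mathbf f$ thus extends to a linear contraction. Transposing, we obtain
$$\mathbf B_2'=\mathbf B_1'\mathbf G_1+\mathbf W'\mathbf G_2,$$
where $\|\mathbf G_1\|_{\rm op}\le1$ and $\mathbf G_2$ has $K_0$ rows.

Let $\kappa=s/j_0\ge1$. For $\mathbf y\in\mathbb R^J$, put $\mathbf g(\mathbf y)=\sum_{i\in J}(y_i-1)u_i\mathbf e_i\in\mathbb R^{S_2}$. Consider the polytope
$$\Big\{\mathbf y\in[0,\kappa]^J:\ \sum_iy_i=|J|,\quad\mathbf G_2\,\mathbf g(\mathbf y)=\mathbf 0\Big\}.$$
It is cut from a box by $K_0+1$ equations, so each vertex has at most $K_0+1$ coordinates strictly between $0$ and $\kappa$. If a vertex has no such coordinate, it has at most $j_0$ nonzero coordinates. Otherwise at most $j_0-1$ of its coordinates equal $\kappa$. Either way, at most $j_0+K_0=j$ are nonzero.

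The polytope contains the vector of ones. So there is a random vertex $\mathbf y$ with $\mathbb Ey_i=1$, and hence $\mathbb Ey_i^2\le\kappa$. Write $\mathbf g=\mathbf g(\mathbf y)$ and set $\boldsymbol\xi=\mathbf g-\mathbf G_1\mathbf g$, where the two terms are supported in the disjoint sets $J$ and $S_1$. Then $\mathbb E\boldsymbol\xi=\mathbf 0$ and $\mathbf B'\boldsymbol\xi=\mathbf W'\mathbf G_2\mathbf g=\mathbf 0$. Therefore
$$\mathbb E\|\boldsymbol\xi\|^2\le2M\,\mathbb E\|\mathbf g\|_2^2\le2M^2(\kappa-1)\|\mathbf u\|^2,$$
which gives (A.5).

*Both cases.* Put $\eta=1/(2\Gamma)$ and $\mathbf v=\mathbf w_1+\eta(\mathbf u+\boldsymbol\xi)$. This vector is $k$-sparse. Since $U(\mathbf w^*)\ge U(\widetilde{\mathbf w})$,
$$\mathbb EU(\mathbf v)=(1-\eta)U(\mathbf w_1)+\eta U(\mathbf w_2)+\eta\|\mathbf u\|^2-\eta^2\,\mathbb E\|\mathbf u+\boldsymbol\xi\|^2\ge U(\widetilde{\mathbf w})+\frac{\|\mathbf u\|^2}{4\Gamma}.$$
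By (A.5), $\mathbb E\|\mathbf v-\mathbf w_i\|^2\le\|\mathbf u\|^2$ for $i=1,2$. As $\gamma=1/(16\Gamma)$, inequality (A.3) holds in expectation, and hence for some realization. ∎

### A.4 Proof of Theorem 1

*Upper bounds.* A rule that holds $2s$ assets is admissible for every larger $k$, so assume $k\le2s$. Run Algorithm 1 with $h=d$ and $\gamma=1/10$, and work on the event $\Delta\le1/2$.

The set $S^*$ is either an anchor or is rejected because of an earlier anchor. In both cases some anchor $S$ satisfies $|S\cap S^*|\ge d$ and $\widehat U(\widetilde{\mathbf w}_S)\ge\widehat U(\mathbf w^*)$. The midpoint of $\widetilde{\mathbf w}_S$ and $\mathbf w^*$ is then $k$-sparse, and by (2.2) it satisfies (A.3). Lemma 4 gives $\theta_s^*-U(\widehat{\mathbf w}_S)\le C\Delta^2$.

For $d\ge1$, no $d$-subset lies in two members of a family counted by $A_d$. Hence
$$A_d\le\binom pd\Big/\binom sd\le(ep/s)^d,\qquad\log A_d\le2d\ell\le2T .$$

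Condition on the first half of the sample. Step 4 loses nothing if there is one candidate. Otherwise it loses at most twice the largest error of the second-half utilities. There are at most $A_d$ candidates, each of norm at most $6$. By (A.2) with $q=1$ and a union bound, the expected loss is at most $C\sqrt{\log A_d/T}$. Since $\theta\ge U$, we conclude that
$$\mathfrak R_k(\mathcal M)\le C\big(\psi+\sqrt{\log A_d/T}\big).$$
This gives the upper bounds in (a), (b) and (c).

For (d) we use Johnson's (1962) argument. Take $A$ sets of size $s$ with pairwise overlaps below $d$. Applying Cauchy–Schwarz to the number of sets containing each asset gives
$$(As)^2/p\le As+A^2d .$$
If $d\le s^2/(2p)$, this forces $A\le2p/s$. Hence $\log A_d\le2\ell$.

*Lower bounds.* Lemma 3 gives $c\psi$ in all three classes. Lemma 2 with Proposition 1(a) gives $c\sqrt{\ell/T}$ for every $k<2s$. Under the condition in (c), Lemma 2 with Proposition 1(b) gives $c\sqrt{d\ell/T}$, since $d\ell\le T$. ∎

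### A.5 Proof of Theorem 2

The lower bound is Lemma 3. For the upper bound, run Algorithm 1 with $h=0$. Its single anchor maximizes $\widehat U$ over $s$-sparse portfolios, so it satisfies $\widehat U(\widetilde{\mathbf w})\ge\widehat U(\mathbf w^*)$.

If $j=0$, apply Lemma 4 with $\gamma=0$ and $\mathbf v=\widetilde{\mathbf w}$. The regret is at most $C\sqrt\psi$.

If $j\ge1$, Lemma 5 applies with $j_0=\max\{j-K_0,1\}\ge j/(K_0+1)$. Lemma 4 then bounds the regret by $C\min\{\sqrt\psi,\ M^2s\psi/j_0\}$. ∎

### A.6 Proof of Theorem 3

The upper bound in (a) follows from Theorem 1(b), and the lower bound in (b) from Lemma 3. The upper bound in (b) follows from Lemmas 4 and 5(i), as in the preceding proof.

It remains to prove the lower bound in (a), where $j\le s-1$ and $2j\le K$. Take $\boldsymbol\Sigma_\varepsilon=\mathbf I$ and two independent blocks of $s$ assets. Each block has $n=s-j$ *stocks*, $j$ *hedges* and $j$ factors of its own. Every stock loads $\Lambda$ on each factor of its block, and the $i$th hedge loads $\Lambda^2$ on the $i$th factor only.

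The stocks of one block have mean $a_+$ and those of the other have mean $a_-$, where
$$a_\pm=\frac{1/2\pm\epsilon}{\sqrt n},\qquad\epsilon=\frac1{4\sqrt T}.$$
All other means and loadings are zero. The two hypotheses specify which block is the better one.

Since $\boldsymbol\Sigma\succeq\mathbf I$ and $\|\mathbf m\|_2^2\le1$, (M.1) holds. The divergence between the hypotheses is at most $4T\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Put weight $1$ on each stock of the better block and $-n/\Lambda$ on each of its hedges. This removes all factor risk, so $\theta_s^*\ge na_+^2-o(1)$ as $\Lambda\to\infty$.

For a set $S$ with $|S|\le k$, the value $\theta_S$ is the sum of the contributions of the two blocks. Consider block $b\in\{1,2\}$, whose stocks have mean $a$.

- If $S$ omits one of its hedges, a total weight $x$ on its stocks earns $ax$ and has variance at least $\Lambda^2x^2$. The block contributes at most $a^2/\Lambda^2$. Set $n_b=0$.
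- Otherwise, let $n_b$ be the number of its stocks in $S$. The block contributes at most $n_ba^2$.

We always have $n_1+n_2\le n$, because holding both sets of hedges leaves room for only $k-2j=n$ stocks. Hence, uniformly in $S$, the loss $\theta_s^*-\theta_S$ is at least $-o(1)$ under each hypothesis. Its two values sum to at least
$$n(a_+^2-a_-^2)-o(1)=2\epsilon-o(1).$$
Integrate against the minimum of the two data densities, which has mass at least $1/2$. The two expected losses of any rule then sum to at least $\epsilon-o(1)$. Letting $\Lambda\to\infty$ gives $\mathfrak R_k(\mathcal M_K)\ge\epsilon/2=1/(8\sqrt T)$. ∎
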